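\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,multirow}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\SM}{S_{\mathrm{MtS}}}

\title{Compare the Matrices, Not the Terms:\\A Short Proof of the Mixture-then-Select Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture-then-Select chooses training data by fixing a count for each domain and filling it with that domain's best-scoring samples. Zhang, Wang and Li bound its loss by splitting the pairwise interactions into four parts, cancelling two and estimating the other two. We replace these four steps by one comparison. The optimal and selected subsets have interaction matrices that lie in the same interval of the positive semidefinite order, and the spectral part of the bound is the trace of that interval's half-width. This proves their main theorem with the same constants and the same success probability. The comparison is also sharp: on one family of instances, the within-domain, cross-domain and higher-order terms are attained together in the limit.
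\end{abstract}

\section{Introduction}

When training samples interact, why should ranking them one at a time give a good subset? \citet{zhang2026} answer this for \emph{Mixture-then-Select} (MtS). Their main theorem says that, if a predictor identifies the best domain counts, the loss is controlled by operator norms of the centered interactions and by a higher-order remainder.

Their proof is elementary and proceeds term by term. It computes the contribution of the within-domain means, estimates a residual in each domain, proves a cancellation lemma for the cross-domain means, and estimates the cross-domain residual. We instead compare the two subsets \emph{before} adding up their interactions. The hypotheses place the interaction matrix between two matrices that see only domain labels. Two subsets with equal domain counts cut identical submatrices out of these bounds, so the comparison follows by transitivity.

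This note makes two contributions. \textbf{(i) Proof.} We derive the full guarantee from one chain of matrix inequalities, Eq.~\eqref{eq:chain}, with no cancellation lemma and no separate within-domain and cross-domain estimates. \textbf{(ii) Tightness.} We show that the constants it yields are optimal for MtS. The first contribution does not depend on the second.

\section{Related work}

\begin{table}[h]
\centering
\small
\caption{How the two proofs treat each part of the utility gap.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Part} & \textbf{\citet{zhang2026}} & \textbf{This note}\\
\midrule
Domain counts & Argmax comparison & Retained\\
Singleton values & Optimality of sorting & Retained\\
Higher-order terms & Geometric series & Retained\\
\midrule
Within-domain means & Count the pairs in each domain & \multirow{4}{*}{One chain, Eq.~\eqref{eq:chain}}\\
Within-domain residuals & One estimate per domain, then a sum & \\
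Cross-domain means & Block-constant cancellation lemma & \\
Cross-domain residual & One further estimate & \\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Data selection.}
The model, the algorithm and Theorem~\ref{thm:main} are due to \citet{zhang2026}, whose proof is the only earlier one we know. Table~\ref{tab:comparison} shows which of their steps we keep. The argmax comparison is the standard argument that optimizing a uniform approximation costs at most twice its error \citep[e.g.,][Chapter~8]{devroye1996}.

\medskip\noindent\textbf{Spectral bounds for subsets.}
Subtracting a mean matrix and bounding the rest by an eigenvalue is the idea behind the expander mixing lemma \citep{alon1988}; \citet{crawford2023} give a version for equitable partitions. Shifting a quadratic form by a diagonal matrix to make it semidefinite is classical in binary optimization \citep{hammer1970,delorme1993}. We borrow these ideas, but the proof invokes no result from these papers.

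\section{Combinatorial data selection}

We recall the model (Section~\ref{sec:model}) and the algorithm (Section~\ref{sec:alg}), and then state the guarantee (Section~\ref{sec:guarantee}).

\subsection{Data selection and pairwise interactions}
\label{sec:model}

\textbf{The selection problem.}
The pool $\{1,\dots,N\}$ is a disjoint union of domains $C_1,\dots,C_T$, and $c(j)$ is the domain of sample $j$. We number the samples domain by domain, so that $c(1)\le\dots\le c(N)$. The \emph{mixture} of a subset $S$ is $\n(S)=(|S\cap C_c|)_{c=1}^T$. A utility $u\ge0$ with $u(\emptyset)=0$, aggregated from task utilities $u_1,\dots,u_T$, is to be maximized over subsets of size $m$. Let $\mathcal N_m$ be the set of mixtures of such subsets.

\medskip\noindent\textbf{Pairwise expansion.}
Write $u(S)=\sum_{R\subseteq S}a_R$ for the M\"obius expansion. Put $v_j=a_{\{j\}}=u(\{j\})$, $v_{\max}=\max_jv_j$, and $\varphi_{ij}=a_{\{i,j\}}$ for $i\ne j$. Let $\Phi=(\varphi_{ij})$, with zero diagonal. For an $N\times N$ matrix $X$, let $X[S]$ be its principal submatrix on $S$, with indices in increasing order. Then
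\begin{equation}
u(S)=\sum_{j\in S}v_j+\tfrac12\,\one^\top\Phi[S]\,\one+\varepsilon(S),
\qquad
\varepsilon(S)=\sum_{R\subseteq S,\ |R|\ge3}a_R .
\label{eq:utility}
\end{equation}

\noindent\textbf{Centered interactions.}
Let $\bar\varphi_{c,c'}$ be the average of $\varphi_{ij}$ over distinct $i\in C_c$ and $j\in C_{c'}$, or zero if there is no such pair. Define the matrix of means by $M_{ij}=\bar\varphi_{c(i),c(j)}$ for $i\ne j$ and $M_{ii}=0$. Naming the diagonal blocks and the off-block part of $\Phi-M$ gives
\begin{equation}
\Phi-M=\operatorname{diag}(Q_1,\dots,Q_T)+\Phi_{\res}.
\label{eq:center}
\end{equation}
In the notation of \citet{zhang2026}, $Q_c$ is $\Phi_{w,c}^{\mathrm{cent}}$ and $\Phi_{\res}$ has the same name. We shorten their constants $\beta_{w,\op}^{(c),\mathrm{cent}}$ and $\delta_{\op}$, which bound the norms of these matrices in units of $v_{\max}$, to $\beta_c$ and $\delta$.

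\subsection{The Mixture-then-Select algorithm}
\label{sec:alg}

MtS receives the values $v_j$ and a predictor $\hat g:\mathcal N_m\to\mathbb R$ fitted on random probe runs. \textbf{Stage 1} takes a maximizer $\hat\n$ of $\hat g$. \textbf{Stage 2} takes $\hat n_c$ samples of largest value from each $C_c$ and returns their union $\SM$. Ties may be broken arbitrarily.

\subsection{Approximation guarantees}
\label{sec:guarantee}

The hypotheses are stated in Appendix~\ref{app:assumptions}. As in the original proof, $E(m)$ is a uniform bound on $|\varepsilon(S)|$ over $|S|=m$; Appendix~\ref{app:remainder} derives its explicit value. The term $\mathcal R(m)$ is the nonnegative estimation allowance of \citet{zhang2026}. Its formula is not needed, because we prove the bound with zero in its place.

\begin{theorem}[Spectral guarantee; Theorem~1 of \citealp{zhang2026}]
\label{thm:main}
Suppose Assumptions~\ref{ass:monotone}--\ref{ass:ident} hold. Let $S^*$ be an optimal subset of size $m$, and let $n_c^*=|S^*\cap C_c|$. With probability at least $1-\eta$,
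\begin{equation}
u(\SM)\;\ge\;u(S^*)-\sum_{c=1}^T\beta_c\,n_c^*\,v_{\max}-\delta\,m\,v_{\max}-\mathcal R(m)-2E(m).
\label{eq:main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It obtains the two spectral terms together, as the trace of a diagonal matrix that charges $(\beta_c+\delta)v_{\max}$ to each selected sample of domain $c$. The next result, proved in Appendix~\ref{app:tight}, shows that this charge cannot be lowered.

\begin{proposition}[Simultaneous tightness]
\label{prop:tight}
Let $T,n\ge2$ and $m=Tn$. Let $\beta_1,\dots,\beta_T,e\ge0$ and $\delta>0$ satisfy $\max_c\beta_c+\delta+e\le1$, and let $0<\tau<\delta/m$. There is an instance satisfying Assumptions~\ref{ass:monotone}--\ref{ass:ident} with these $\beta_c$ and $\delta$, an exact predictor, $v_{\max}=1$, $n_c^*=n$ and $\max_{|S|=m}|\varepsilon(S)|=e$, on which
\[
u(S^*)-u(\SM)=\sum_{c=1}^T\beta_c\,n_c^*+\delta m+2e-\tau m .
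\]
\end{proposition}

\section{Analysis}

\textbf{Where the saving comes from.}
After the interactions have been summed, showing that the means cancel calls for formulas for their totals. These formulas differ within and across domains, so the original proof treats two cases. Before summation, the two subsets simply have the same matrix of means. They also have the same diagonal matrix of charges, so one equality handles both the means and the domain-dependent constants.

\medskip\noindent\textbf{What the proof uses.}
Monotonicity plays no role, as in the original argument. The two norm hypotheses enter only through the interval in Eq.~\eqref{eq:interval}. Hence any numbers $d_1,\dots,d_T$ for which that interval holds with $\Lambda_{jj}=d_{c(j)}$ give a gap of at most $\sum_cd_cn_c^*+2E(m)$. For example, a domain whose rows of $\Phi_{\res}$ vanish need not be charged $\delta$.

\medskip\noindent\textbf{The factor of two.}
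The constructions of \citet{zhang2026} reach half of each spectral term, and their appendix suggests that the missing factor cannot be recovered on a single instance. Letting $\tau\to0$ in Proposition~\ref{prop:tight} recovers it for MtS. We make no claim about other two-stage algorithms.

\section{Conclusion}

Subsets with the same mixture have interaction matrices in a common semidefinite interval. This observation supplies the whole pairwise analysis of Mixture-then-Select, with optimal constants.

\subsection*{Reproducibility statement}

This note has no experiments. All hypotheses and proofs are written out below.

\appendix

\section{Theory and proofs}

\subsection{Formal assumptions}
\label{app:assumptions}

These are the five hypotheses of the original theorem, in our notation.

\begin{assumption}[Monotonicity]
\label{ass:monotone}
Adding a sample never decreases a task utility $u_t$.
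\end{assumption}

\begin{assumption}[Interaction decay]
\label{ass:decay}
There are $K,\rho>0$ such that $|a_R|\le K\rho^{|R|}v_{\max}$ whenever $|R|\ge3$.
\end{assumption}

\begin{assumption}[Within-domain norm]
\label{ass:within}
$\|Q_c\|_{\op}\le\beta_c\,v_{\max}$ for every $c$.
\end{assumption}

\begin{assumption}[Cross-domain norm]
\label{ass:cross}
$\|\Phi_{\res}\|_{\op}\le\delta\,v_{\max}$.
\end{assumption}

\begin{assumption}[Global mixture identification]
\label{ass:ident}
The function $U(\n)=\max\{u(S):\n(S)=\n\}$ has a unique maximizer $\n^*$ on $\mathcal N_m$, which is therefore $\n(S^*)$. Let $\Delta_{\mix}$ be the gap between its best and second-best values, with $\Delta_{\mix}=\infty$ if $|\mathcal N_m|=1$. With probability at least $1-\eta$,
\[
\max_{\n\in\mathcal N_m}|\hat g(\n)-U(\n)|\le\epsilon_{\mix}<\Delta_{\mix}/2 .
\]
\end{assumption}

\subsection{Higher-order remainder bound}
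\label{app:remainder}

For $|S|=m$, Assumption~\ref{ass:decay} and the inequality $\binom mk\le m^k/6$ for $k\ge3$ give
\[
|\varepsilon(S)|\;\le\;Kv_{\max}\sum_{k=3}^m\binom mk\rho^k\;\le\;\frac{Kv_{\max}(m\rho)^3}{6(1-m\rho)},
\]
where the last step requires $m\rho<1$. The last expression is the value of $E(m)$ that \citet{zhang2026} use in that range. The middle expression is a valid choice for every $m$.

\subsection{Proof of Theorem~\ref{thm:main} (spectral guarantee)}
\label{app:proof}

Put $S=\SM$. For symmetric matrices, $X\preceq Y$ means $z^\top Xz\le z^\top Yz$ for all $z$. This relation passes to principal submatrices, by padding $z$ with zeros, and $\|X\|_{\op}\le t$ is equivalent to $-tI\preceq X\preceq tI$.

\medskip\noindent\textbf{Equal mixtures.}
On the event in Assumption~\ref{ass:ident},
\[
U(\hat\n)\ge\hat g(\hat\n)-\epsilon_{\mix}\ge\hat g(\n^*)-\epsilon_{\mix}\ge U(\n^*)-2\epsilon_{\mix}>U(\n^*)-\Delta_{\mix},
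\]
so $\hat\n=\n^*$. Thus, for every $k$, the $k$th smallest elements of $S$ and $S^*$ lie in the same domain.

\medskip\noindent\textbf{One comparison.}
Let $\Lambda$ be diagonal with $\Lambda_{jj}=(\beta_{c(j)}+\delta)v_{\max}$. Inserting Assumptions~\ref{ass:within} and~\ref{ass:cross} into Eq.~\eqref{eq:center} gives
\begin{equation}
M-\Lambda\;\preceq\;\Phi\;\preceq\;M+\Lambda .
\label{eq:interval}
\end{equation}
An entry of $M+\Lambda$ depends only on the domains of its row and column and on whether it lies on the diagonal. Therefore
\begin{equation}
\boxed{\;\Phi[S^*]\;\preceq\;(M+\Lambda)[S^*]\;=\;(M+\Lambda)[S]\;\preceq\;\Phi[S]+2\Lambda[S].\;}
\label{eq:chain}
\end{equation}
Stage~2 maximizes the sum of singleton values among subsets with mixture $\n^*$, so $\sum_{j\in S^*}v_j\le\sum_{j\in S}v_j$. Using Eq.~\eqref{eq:utility}, and then Eq.~\eqref{eq:chain} at $z=\one$, we obtain
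\[
u(S^*)-u(S)\;\le\;\tfrac12\one^\top\bigl(\Phi[S^*]-\Phi[S]\bigr)\one+2E(m)\;\le\;\operatorname{tr}\Lambda[S]+2E(m).
\]
Since $\operatorname{tr}\Lambda[S]=\sum_c\beta_cn_c^*v_{\max}+\delta mv_{\max}$ and $\mathcal R(m)\ge0$, this proves Eq.~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:tight} (tightness construction)}
\label{app:tight}

\textbf{The instance.}
Let $G$ and $H$ be disjoint sets, each with $n$ samples in every domain. Each domain may also contain any number of further samples, so we can arrange $|C_c|>m$. For $i\ne j$, put $w_{ij}=\beta_c/(n-1)$ if both samples lie in $C_c$, and $w_{ij}=\delta/(m-n)$ if their domains differ. With $W(X)=\sum_{\{i,j\}\subseteq X}w_{ij}$, define
\[
u(S)=(1-\tau)|S\cap G|+|S\cap H|+W(S\cap G)-W(S\cap H)+e\,\mathbb I\{G\subseteq S\}-e\,\mathbb I\{H\subseteq S\}.
\]
Take $u_t=u$ for every task and aggregate by averaging. Within either $G$ or $H$, a sample of domain $c$ has total weight $\beta_c$ to its own domain and $\delta$ to the others. Hence $2W(G)=2W(H)=\sum_c\beta_cn+\delta m$.

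\medskip\noindent\textbf{The assumptions.}
Since $m\ge4$, the two indicator terms form $\varepsilon(S)$. Thus $v_{\max}=1$, $\max_{|S|=m}|\varepsilon(S)|=e$, and Assumption~\ref{ass:decay} holds with $K=\rho=1$. Adding a sample of $H\cap C_c$ changes $u$ by at least $1-\beta_c-\delta-e\ge0$, and adding any other sample decreases no term. This gives Assumption~\ref{ass:monotone}.

The contributions of $G$ and $H$ cancel in every block mean, so $M=0$. The operator norm of a symmetric matrix is at most its largest absolute row sum, which gives Assumptions~\ref{ass:within} and~\ref{ass:cross}.

A size-$m$ set $S\ne G$ omits a sample of $G$, so
\[
u(S)\le m+W(G)-\delta<m-\tau m+W(G)+e=u(G).
\]
Hence $G$ is the unique optimum, and Assumption~\ref{ass:ident} holds with $\n^*=(n,\dots,n)$ and $\hat g=U$.

\medskip\noindent\textbf{The gap.}
Stage~1 returns $\n^*$. Stage~2 then returns $H$, whose samples have strictly larger values than all others. Finally,
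\[
u(G)-u(H)=W(G)+W(H)+2e-\tau m=\sum_c\beta_cn+\delta m+2e-\tau m,
\]
as claimed. \qed

\end{document}
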